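\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\LA}{\mathcal{L}^{(\mathrm{ACT})}}
\newcommand{\tA}{\theta_*^{(\mathrm{ACT})}}

\title{ACT in One Dimension:\\ A Short Proof of the Parameter Gap Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annotation with Critical Thinking (ACT) trains a model on machine labels, some of which are checked by humans. Its main guarantee, due to Lin et al., bounds the distance between the learned parameter and the one that full human annotation would give. The original proof relies on a vector Bernstein inequality. We give a self-contained proof that needs no vector concentration theorem. There are three contributions. (1) By expanding an even power, we show that the worst case is one-dimensional, so a scalar Chernoff bound finishes the proof. (2) The argument gives the original bound with the constant $8$ reduced to $4$, as part of an estimate valid at every sample size. (3) The original proof uses three conditions that its printed statement leaves implicit. We state them, add no others, and show that the bound is false if any one is dropped.
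\end{abstract}

\section{Introduction}

Labels produced by language models are cheap, but some of them are wrong. The ACT pipeline of Lin et al.\ \cite{act} sends suspicious labels to a human and then trains with a reweighted loss taken from active inference \cite{active}. Their main theorem \cite[Theorem 5.2]{act} says that the resulting parameter is within $O(N^{-1/2})$ of the fully supervised one. The constant is free of the dimension and shrinks as the review probabilities approach $1$.

Strong convexity reduces this theorem to a tail bound for a sum of random vectors, and all of the difficulty lies in that bound. Lin et al.\ quote it from \cite{kl}. Its standard proofs either build a martingale from the norm of the sum, or control second derivatives of a function of the norm and then condition on one summand at a time. This suggests a question: \textbf{Can the parameter gap be bounded using only the Chernoff argument for independent real variables?}

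It can, because each random vector is a fixed vector multiplied by a centered coin flip. After a possible change of sign, \emph{every moment of a centered coin flip is nonnegative}. The even moments of the norm are then largest when all the vectors point in the same direction, and in that case the sum is a scalar.

The paper has two parts. Sections \ref{sec:form} and \ref{sec:main} give the setting and the theorem, whose entire proof is Appendix \ref{apx:proofs}. Section \ref{sec:cond} concerns the wording of the theorem in \cite{act}. Read literally, that wording is false. What we prove is the theorem under the conditions used in its original proof, with the sample-size condition weakened. The first part does not depend on the second.

\section{ACT Loss: Formulation \& Standing Conditions}\label{sec:form}

\textbf{Data and Losses.} Fix $N$ samples with their true labels, machine labels and review probabilities $\pi_i$ (written $\pi_B(\hat\epsilon_i)$ in \cite{act}). The only randomness is in the independent review indicators $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$; random data are handled by conditioning. Let $\ell_{\theta,i}$ and $\ell^{(m)}_{\theta,i}$ be the losses of sample $i$ under its true and machine labels, both differentiable in $\theta\in\mathbb{R}^d$. As in \cite[Appendix D.2]{act}, we compare
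\[
\LL_\theta=\frac1N\sum_{i=1}^N\ell_{\theta,i}
\qquad\text{and}\qquad
\LA_\theta=\frac1N\sum_{i=1}^N\Big(\ell^{(m)}_{\theta,i}+\big(\ell_{\theta,i}-\ell^{(m)}_{\theta,i}\big)\frac{\delta_i}{\pi_i}\Big).
\]
Their minimizers are $\theta_*$ and $\tA$.

\textbf{Conditions.} For constants $q,C,\mu>0$, we assume:
\begin{itemize}
\item[(A1)] $\pi_i\ge q$ for every $i$;
\item[(A2)] the gradient gaps $v_i=\nabla\ell_{\theta_*,i}-\nabla\ell^{(m)}_{\theta_*,i}$ satisfy $\|v_i\|\le C$;
\item[(A3)] $\LA_\theta$ is $\mu$-strongly convex.
\end{itemize}
For a failure probability $p\in(0,1)$, write
\[
L=\log(2/p),\qquad c_0=C\max\Big\{1,\frac{1-q}{q}\Big\},\qquad c_1=\frac{1-q}{q}\,C^2 .
\]

\textbf{The Original Bound.} Theorem 5.2 of \cite{act} asserts that, with probability at least $1-p$,
\begin{equation}\label{eq:orig}
\|\tA-\theta_*\|\le\sqrt{\frac{8c_1L}{\mu^2N}} .
\end{equation}
Condition (A2) is among its hypotheses. Its proof also uses the following three facts.
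\begin{itemize}
\item \textit{Condition (A1).} The statement asks for $\pi_i\ge q$ on reviewed samples. The proof uses $\E[\delta_i/\pi_i]=1$ for all $i$, so every sample can be reviewed, and it applies the floor $q$ to every $i$ when bounding variances.
\item \textit{Condition (A3).} The statement assumes strong convexity of the individual losses. The last step of the proof applies it to $\LA_\theta$.
\item \textit{A sample-size condition.} The proof is given for $N\ge 8c_0^2L/c_1$.
\end{itemize}

\section{From Vectors to Scalars: Bound the Gap with Even Moments}\label{sec:main}

\textbf{Problem: A Sum of Random Vectors.} Put
\[
\xi_i=\frac{\delta_i}{\pi_i}-1,\qquad S=\sum_{i=1}^N\xi_iv_i .
\]
The gradient of the ACT loss at $\theta_*$ is $S/N$, so the parameter gap is at most $\|S\|/(\mu N)$. We need a tail bound for $\|S\|$ that does not involve $d$.

\textbf{Solution: Align the Vectors.} The moment $\E\|S\|^{2k}$ is a polynomial in the inner products $\langle v_i,v_j\rangle$. Change the signs of both $\xi_i$ and $v_i$ whenever $\pi_i>1/2$. This leaves $S$ unchanged and makes every coefficient of the polynomial nonnegative. Each inner product can then be raised to $C^2$, which gives the next proposition (proved in Appendix \ref{apx:prop}).

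\begin{proposition}[The Worst Case Is One-Dimensional]\label{prop:line}
Suppose $0<\pi_i\le1$ and $\|v_i\|\le C$ for all $i$. Let $\sigma_i=1$ if $\pi_i\le1/2$ and $\sigma_i=-1$ otherwise, and let $T=C\sum_i\sigma_i\xi_i$. Then $\E\|S\|^{2k}\le\E T^{2k}$ for every integer $k\ge1$, and
\[
\E\cosh(s\|S\|)\le\E\cosh(sT)\qquad\text{for all }s\in\mathbb{R}.
\]
\end{proposition}

Equality holds when $v_i=\sigma_iCu$ for a unit vector $u$, so the reduction loses nothing in the worst case.

\textbf{Consequence: The Parameter Gap.} Since $T$ is a sum of independent real variables, its moment generating function is a product. Bounding each factor with $e^x\le1+x+x^2$ gives the theorem (proved in Appendix \ref{apx:thm}).

\begin{theorem}[Parameter Gap at Every Sample Size]\label{thm:main}
Assume (A1)--(A3). For every $N\ge1$ and $p\in(0,1)$, with probability at least $1-p$,
\begin{equation}\label{eq:main}
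\|\tA-\theta_*\|\le\max\left\{\sqrt{\frac{4c_1L}{\mu^2N}},\ \frac{2c_0L}{\mu N}\right\}.
\end{equation}
In particular, \eqref{eq:orig} holds when $c_1N\ge c_0^2L/2$, and it holds with $4$ in place of $8$ when $c_1N\ge c_0^2L$.
\end{theorem}

Both ranges contain the range $c_1N\ge8c_0^2L$ treated in \cite{act}.

\section{What Makes the Conditions Necessary?}\label{sec:cond}

We now check that none of the three implicit conditions can be dropped. Two of the checks use the \emph{quadratic example}
\begin{equation}\label{eq:quad}
d=1,\qquad \ell_{\theta,i}=\tfrac12\theta^2,\qquad \ell^{(m)}_{\theta,i}=\tfrac12(\theta-1)^2 .
\end{equation}
Here $\LA_\theta=\frac12\theta^2+(\theta-\frac12)\bar\xi$, where $\bar\xi=\frac1N\sum_i\xi_i$. Thus (A2) and (A3) hold with $C=\mu=1$, and the parameter gap is exactly $|\bar\xi|$.

\textbf{Insight 1: The floor $q$ must cover unreviewed samples.} In \eqref{eq:quad}, give half of the samples $\pi_i=1$ and the others $\pi_i=0$. Read $0/0$ as $0$, as in the thresholding loss of \cite[Appendix E]{act}. Every reviewed sample has $\pi_i=1$, and $q=1$ makes the right side of \eqref{eq:orig} zero. Yet the gap is $1/2$ for every even $N$. Thresholding therefore needs a bias term, which we give in Appendix \ref{apx:bias}.

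\textbf{Insight 2: Strong convexity must hold for the ACT loss itself.} A reviewed sample gives its machine loss the weight $1-1/\pi_i\le0$, so (A3) does not follow from strong convexity of the individual losses. In Appendix \ref{apx:convex}, all individual losses are smooth and $1$-strongly convex, $C=1$ and $\pi_i=1/2$. Still, for every $N$, the gap is at least $1/16$ with probability at least $1/2$.

Condition (A3) does follow from $\mu$-strong convexity of $\ell_{\theta,i}$ when each $\ell_{\theta,i}-\ell^{(m)}_{\theta,i}$ is affine in $\theta$. This covers ridge-regularized linear, logistic and softmax regression; compare \cite{ppi}.

\textbf{Insight 3: A sample-size condition is needed only for extreme $q$.} In \eqref{eq:quad}, take $N=1$, $\pi_1=q=0.01$ and $p=0.005$. The gap is $99$ with probability $0.01>p$, while the right side of \eqref{eq:orig} is $\sqrt{792\log400}<69$. Because Proposition \ref{prop:line} is sharp, it also determines exactly when such a failure is possible (see Appendix \ref{apx:range}).

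\begin{proposition}[Exact Range of the Unrestricted Bound]\label{prop:range}
Fix $q\in(0,1)$. Let $w=\log\frac{q}{1-q}$ and $\kappa=\frac{\sinh w}{w}$, with $\kappa=1$ if $w=0$. The guarantee \eqref{eq:orig} holds for all $N$, all $p$ and all problems satisfying (A1)--(A3) if and only if $\kappa\le4$. This range includes $0.037\le q\le0.963$.
\end{proposition}

\section{Related Works}

\textbf{Training with Machine Labels.} The ACT loss adapts the loss of Zrnic and Cand\`es \cite{active}. The bound \eqref{eq:orig}, the constants $c_0$ and $c_1$, and the reduction to $\|S\|$ are due to Lin et al.\ \cite{act}. We keep their reduction and replace the concentration step. The example behind Insight 2 adapts known constructions in which uniform convergence fails for convex losses \cite{sco,feldman}.

\textbf{Vector Bernstein Inequalities.} The inequality quoted in \cite{act} is Lemma 18 of \cite{kl}. It comes from Gross \cite{gross} and rests on Yurinskii's method \cite{yurinskii}. Written out, that route forms the Doob martingale of $\|S\|$, bounds its increments and conditional variances, proves a martingale Bernstein inequality, and estimates $\E\|S\|$ separately.

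The closest work, and the shortest earlier route that we know, is that of Pinelis \cite[Theorems 3.2--3.4]{pinelis}, which extends results of Pinelis and Sakhanenko \cite{ps}. It bounds the second derivative of $\cosh\|x\|$ along lines, estimates an integral Taylor remainder, and iterates a conditional expectation. A recent self-contained treatment follows the same plan \cite[Appendix B.1]{nn}. Another route first reduces a vector martingale to the plane \cite{ks,js}.

We borrow the test function $\cosh$ from this literature. The derivative estimate, the remainder and the iteration are all replaced by the single expansion \eqref{eq:expand}. The earlier results apply to far more general sums, and Pinelis's inequality also improves the constant in \eqref{eq:orig}. What Theorem \ref{thm:main} adds is the simpler argument.

\textbf{Moments of Coin Flips.} Comparing even moments term by term is the classical way to prove Khintchine's inequality \cite{khintchine}, where symmetry removes the odd moments. Our observation is that biased coins need no symmetrization, since their odd moments share one sign. We know of no earlier statement of Proposition \ref{prop:line}, although it may be folklore. The constant $\kappa$ comes from the sharp scalar inequality of Kearns and Saul \cite{kearns,bk}.

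\section{Conclusion}

The parameter gap bound for ACT follows from a sign change, the expansion of an even power, and a scalar Chernoff bound. The same reduction identifies the values of $q$ for which the bound needs no sample-size condition.

The proof is limited to fixed vectors with independent scalar coefficients, which is the setting of the original proof. It does not cover adaptive review, or sampling schemes that enforce a hard budget by making the indicators dependent.

\begin{thebibliography}{99}\small
\bibitem{act} L.~Lin, D.~Shi, A.~Han, F.~Chen, Q.~Chen, J.~Li, Z.~Li, J.~Zhang, Z.~Sun and J.~Gao. ACT as human: Multimodal large language model data annotation with critical thinking. \emph{NeurIPS}, 2025. arXiv:2511.09833.
\bibitem{active} T.~Zrnic and E.~J.~Cand\`es. Active statistical inference. \emph{ICML}, 2024.
\bibitem{kl} J.~M.~Kohler and A.~Lucchi. Sub-sampled cubic regularization for non-convex optimization. \emph{ICML}, 2017. arXiv:1705.05933.
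\bibitem{ppi} A.~N.~Angelopoulos, J.~C.~Duchi and T.~Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.
\bibitem{sco} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Stochastic convex optimization. \emph{COLT}, 2009.
\bibitem{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:0910.1879.
\bibitem{yurinskii} V.~V.~Yurinskii. Exponential bounds for large deviations. \emph{Theory Probab. Appl.} 19, 1974.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994. arXiv:1208.2200.
\bibitem{ps} I.~F.~Pinelis and A.~I.~Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30, 143--148, 1986.
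\bibitem{nn} T.~Nguyen-Cung and B.~T.~Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem{ks} O.~Kallenberg and R.~Sztencel. Some dimension-free features of vector-valued martingales. \emph{Probab. Theory Related Fields} 88, 1991.
\bibitem{js} T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.
\bibitem{khintchine} A.~Khintchine. \"Uber dyadische Br\"uche. \emph{Math. Z.} 18, 1923.
\bibitem{kearns} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
\bibitem{bk} D.~Berend and A.~Kontorovich. On the concentration of the missing mass. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{jj} T.~S.~Jaakkola and M.~I.~Jordan. Bayesian parameter estimation via variational methods. \emph{Stat. Comput.} 10, 2000.
\end{thebibliography}

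\appendix

\section{Theoretical Proofs}\label{apx:proofs}

\subsection{Proof of Proposition \ref{prop:line} -- The Worst Case Is One-Dimensional}\label{apx:prop}

\begin{proof}
For odd $r$,
\[
\E\xi_i^r=(1-\pi_i)\Big[\Big(\frac{1-\pi_i}{\pi_i}\Big)^{r-1}-1\Big],
\]
which is nonnegative if $\pi_i\le1/2$ and nonpositive otherwise. So all moments of $\eta_i=\sigma_i\xi_i$ are nonnegative. By independence, every monomial in $\eta_1,\dots,\eta_N$ has nonnegative mean. Put $u_i=\sigma_iv_i$, so that $S=\sum_i\eta_iu_i$ and $|\langle u_i,u_j\rangle|\le C^2$. Expanding $\langle S,S\rangle^k$ gives
\begin{equation}\label{eq:expand}
\begin{aligned}
\E\|S\|^{2k}
&=\sum_{i_1,\dots,i_{2k}}\E[\eta_{i_1}\cdots\eta_{i_{2k}}]\,\langle u_{i_1},u_{i_2}\rangle\cdots\langle u_{i_{2k-1}},u_{i_{2k}}\rangle\\
&\le\sum_{i_1,\dots,i_{2k}}\E[\eta_{i_1}\cdots\eta_{i_{2k}}]\,C^{2k}\;=\;\E T^{2k}.
\end{aligned}
\end{equation}
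Multiply by $s^{2k}/(2k)!$ and sum over $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} -- Parameter Gap at Every Sample Size}\label{apx:thm}

\begin{proof}
We have $\LA_\theta=\LL_\theta+\frac1N\sum_i\xi_i(\ell_{\theta,i}-\ell^{(m)}_{\theta,i})$. Its gradient is $S/N$ at $\theta_*$ and $0$ at $\tA$, so (A3) gives
\begin{equation}\label{eq:reduce}
\|\tA-\theta_*\|\le\frac{\|S\|}{\mu N}.
\end{equation}
If $q=1$ then $S=0$, so assume $q<1$.

By (A1), each $C\xi_i$ has mean $0$, absolute value at most $c_0$, and variance $C^2(1-\pi_i)/\pi_i\le c_1$. Let $0<s\le1/c_0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\pm sC\xi_i}\le1+s^2c_1\le e^{s^2c_1}$. Independence then gives $\E e^{\pm sT}\le e^{Ns^2c_1}$. By Markov's inequality and Proposition \ref{prop:line}, for $t>0$,
\begin{equation}\label{eq:tail}
\Prob(\|S\|>t)\le\frac{\E\cosh(sT)}{\cosh(st)}\le2e^{Ns^2c_1-st}.
\end{equation}
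Choose $s=\min\{\sqrt{L/(Nc_1)},\,1/c_0\}$ and $t=2L/s$. The right side of \eqref{eq:tail} is at most $2e^{L-2L}=p$, and $t/(\mu N)$ is the right side of \eqref{eq:main}. With \eqref{eq:reduce}, this proves \eqref{eq:main}. The last sentence of the theorem follows by comparing $4c_0^2L^2/N^2$ with $8c_1L/N$ and with $4c_1L/N$.
\end{proof}

\section{Further Details of the Conditions}

\subsection{The Bias from Samples Below the Floor}\label{apx:bias}

Assume only (A2) and (A3), and fix $q\in(0,1]$. Let $U=\{i:\pi_i<q\}$, and read $0/0$ as $0$. On any outcome in which all reviewed samples have $\pi_i\ge q$,
\[
S=\sum_{i\notin U}\xi_iv_i-\sum_{i\in U}v_i .
\]
The tail bound of Appendix \ref{apx:thm} applies to the first sum, which has at most $N$ terms. Hence, outside an event of probability at most $p$, every such outcome satisfies \eqref{eq:main} with $\|\sum_{i\in U}v_i\|/(\mu N)$ added to its right side. In the example of Insight 1, this added term equals the gap.

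\subsection{A Counterexample Without Strong Convexity of the ACT Loss}\label{apx:convex}

Let $d=2^N$, with one coordinate $\theta_A$ for each $A\subseteq\{1,\dots,N\}$. Define
\[
g_i(\theta)=\Big(\frac1{64}+\sum_{A\ni i}\theta_A^2\Big)^{1/2}-\frac18,\qquad
\ell_{\theta,i}=\tfrac12\|\theta\|^2,\qquad
\ell^{(m)}_{\theta,i}=\ell_{\theta,i}+g_i(\theta).
\]
Each $g_i$ is smooth, convex and $1$-Lipschitz, with $0\le g_i(\theta)\le\|\theta\|$. So all the losses are $1$-strongly convex, the gradient gap is at most $1$ at every $\theta$, and $\theta_*=0$. Take $\pi_i=1/2$. Then $\xi_i=\pm1$ and
\[
\LA_\theta=\tfrac12\|\theta\|^2-\frac1N\sum_i\xi_ig_i(\theta)\ \ge\ \tfrac12\|\theta\|^2-\|\theta\|,
\]
so a minimizer exists.

Let $R$ be the reviewed set and $a=|R|/N$. By symmetry, $a\ge1/2$ with probability at least $1/2$. Consider the point with $\theta_R=a$ and all other coordinates zero. There $g_i=0$ for $i\notin R$ and $g_i\ge a-1/8$ for $i\in R$. When $a\ge1/2$, the ACT loss at this point is at most
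\[
\frac{a^2}{2}-a\Big(a-\frac18\Big)\le-\frac1{16}.
\]
Since $\LA_\theta\ge-\|\theta\|$, every minimizer then has norm at least $1/16$. This contradicts \eqref{eq:orig} for $p=1/4$ and all large $N$.

\subsection{Proof of Proposition \ref{prop:range} -- Exact Range of the Unrestricted Bound}\label{apx:range}

\begin{proof}
We use the identities $\sinh w=\frac{2q-1}{2q(1-q)}$ and $\tanh(w/2)=2q-1$.

\textit{Sufficiency.} Let $\delta\sim\mathrm{Bernoulli}(q)$. The Kearns--Saul inequality \cite{kearns} states that
\begin{equation}\label{eq:ks}
\E e^{x(\delta-q)}\le e^{\kappa q(1-q)x^2/2}\qquad\text{for all }x\in\mathbb{R}.
\end{equation}
For completeness, we derive it from the tangent bound of \cite{jj}. The function $\log\cosh\sqrt z$ is concave on $[0,\infty)$, because its derivative $\tanh(\sqrt z)/(2\sqrt z)$ decreases. Its tangent at $z=w^2/4$ has slope $2\kappa q(1-q)$. Therefore
\[
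\log\E e^{y(2\delta-1)}=\log\frac{\cosh(w/2+y)}{\cosh(w/2)}\le2\kappa q(1-q)(wy+y^2)=(2q-1)y+2\kappa q(1-q)y^2 .
\]
Taking $y=x/2$ gives \eqref{eq:ks}.

The variable $\delta_i/\pi_i$ lies in $[0,1/q]$ and has mean $1$. Bounding the exponential by its chord over this interval, and then using \eqref{eq:ks}, gives
\[
\E e^{\pm sC\xi_i}\le\E e^{\pm sC(\delta/q-1)}\le e^{\kappa c_1s^2/2}\qquad\text{for all }s>0.
\]
As in \eqref{eq:tail}, it follows that $\Prob(\|S\|>t)\le2e^{N\kappa c_1s^2/2-st}$. The right side equals $p$ for $t=\sqrt{2\kappa Nc_1L}$ and $s=t/(N\kappa c_1)$. By \eqref{eq:reduce}, the bound \eqref{eq:orig} holds for all $N$ and $p$ with $2\kappa$ in place of $8$. This suffices when $\kappa\le4$.

\textit{Necessity.} Suppose $\kappa>4$, so that $q\ne1/2$. Take \eqref{eq:quad} with all $\pi_i=q$. Let $P_N$ be the probability that exactly $\lfloor(1-q)N\rfloor$ samples are reviewed, and set $p=P_N/2$. By Stirling's formula, as $N\to\infty$,
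\[
\frac LN\to(1-q)\log\frac{1-q}{q}+q\log\frac{q}{1-q}=(2q-1)w .
\]
On the event just described, the squared gap tends to $(2q-1)^2/q^2$. The square of the right side of \eqref{eq:orig} tends to $8(1-q)(2q-1)w/q$. The ratio of these limits is $\kappa/4>1$. So for large $N$, the bound fails with probability at least $P_N>p$.

Finally, $\kappa$ increases with $|w|$ and equals $3.98\ldots$ at $q=0.037$ and $q=0.963$.
\end{proof}

\end{document}
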